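# Loyalty Programs with Bounded Over-Subsidization: Tight Worst-Case Revenue Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharing platform would like to pay its suppliers little more than their opportunity cost. Fang, Huang and Wierman showed that their Hyperbolic Bonus overpays $n$ suppliers by at most the renter price $q$ in total. We determine how much revenue is compatible with this guarantee, for a monopolistic platform that offers one payment schedule to suppliers with concave self-usage utilities. Fix $\alpha\in(0,1)$. We construct markets in which a flat rate earns $\alpha qn$, while every schedule that overpays by at most $q$ earns at most $(1+o(1))\,q\ln\ln n/\ln(1/\alpha)$. This amount is attainable, up to a factor $1-o(1)$, in every market whose first-best surplus is at least $\alpha qn$. In the worst case, the guarantee costs a factor $(1+o(1))\,n/(e\ln\ln n)$ of the optimal revenue. Under the same limit on overpayment, multi-threshold programs with increasing bonuses can guarantee only $O(q)$. A single threshold with a cap asymptotically attains at least 72% of the best possible guarantee.

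## 1 Introduction

Sharing platforms depend on product owners for their supply, and they use loyalty programs to obtain more of it. Owners differ in what sharing costs them, but they all face the same program. A bonus that persuades a reluctant owner therefore also goes to owners who would have shared for less.

Fang, Huang and Wierman [6] call the total payment in excess of opportunity costs the *over-subsidization* of a program. They design a multi-threshold loyalty program (MTLP), the Hyperbolic Bonus (HB), whose over-subsidization is at most the renter price $q$ for any number $n$ of owners. They regard HB as cost-efficient, since profit typically grows with $n$ while this bound does not. Their evidence on the revenue of HB is numerical. It is natural to hope that HB, or a better program, combines bounded over-subsidization with a provably large revenue.

*The goal of this paper is to find the best revenue guarantee that any program with bounded over-subsidization can have.*

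We allow over-subsidization $bq$, where $b\ge1$, and write $N=n/b$. We consider markets with concave self-usage utilities and first-best surplus at least $\alpha qn$, for a fixed $\alpha\in(0,1)$. The table gives the revenue that each class of programs can guarantee in these markets when the program is tailored to the market. Entries are in units of $bq/\ln(1/\alpha)$, up to factors $1+o(1)$ as $N\to\infty$.

| Class of programs | Worst-case revenue |
|---|---|
| MTLPs, with any number of thresholds | between $1$ and $1+1/b$ |
| $m$ lump-sum bonuses, with $m\to\infty$ and $m\le\ln N$ | $\ln m$ |
| One threshold and one cap | between $0.72\ln\ln N$ and $\ln\ln N$ |
| **All programs** | $\ln\ln N$ |
| Lotteries over programs, with the limit met in expectation | $\ln N$ |

**Contributions of this paper.**

*First*, we prove the $\ln\ln N$ law with its exact leading constant. The hard markets satisfy the assumptions of [6], including the ordering of owners. The matching programs need no ordering. For $b=1$, it follows that the worst-case ratio between the optimal revenue and the best cost-efficient revenue is $(1+o(1))\,n/(e\ln\ln n)$.

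*Second*, we identify which features of a program matter. Adding thresholds with increasing bonuses never yields a guarantee that grows with $n$. Adding one cap to a single threshold yields the optimal order.

*Third*, we show that a limit that must always hold is far more restrictive than a limit in expectation. In our hard markets, the two differ in revenue by a factor of at least $(1-o(1))\ln N/\ln\ln N$.

**Related literature.** The closest work is [6], from which we take the model and the notion of over-subsidization. The model is a procurement version of nonlinear pricing [7, 8, 10], where over-subsidization is called information rent. Our Lemma 7.1 is the standard accounting of rents in that theory.

Power laws are familiar worst cases in pricing. Neeman [9] uses truncated Pareto distributions to compare revenue with surplus, and our analysis of MTLPs adapts this equal-revenue argument. Bergemann, Heumann and Morris show that Pareto distributions are extremal for the division of surplus under profit-maximizing nonlinear prices [2], and they give prior-free guarantees for procurement [3]. Bergemann, Cai, Wu and Zabarnyi [1] bound the loss from two-part tariffs, which correspond to single-threshold programs. These guarantees place no cap on the rent. Our construction also uses a power law, but applies it to the product of an owner's rank and sharing level, and only over a short range.

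Our positive results use the fact that revenue can be read off from the derivative of the agents' utility with respect to the logarithm of a price. Chawla, Teng and Tzamos [4, Lemma 3.1] use this fact for buy-many mechanisms and trace their approach to Briest et al. We combine it with a bisection over thresholds and caps.

Finally, Diakonikolas, Papadimitriou, Pierrakos and Singer [5] show that the revenue–welfare trade-off of deterministic auctions can be non-convex, so that optimizing weighted sums does not describe it. The same obstacle arises here, where convexifying changes the answer by an unbounded factor. We know of no earlier tight bound on the revenue of nonlinear schedules under a hard cap on total rent.

## 2 Model and Preliminaries

We use the monopolistic model of [6]. Section 3 treats general programs, and Section 4 treats simple ones. All proofs are in the appendix.

### 2.1 Demand and supply

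Renters pay a fixed price $q$ per unit, and demand exceeds supply. We measure money in units of $q$, so that $q=1$.

Each of $n$ owners holds one unit of a resource. Owner $i$ has a continuous, concave, non-decreasing self-usage utility $f_i$ on $[0,1]$. The opportunity cost of sharing an amount $s$, and the surplus it creates, are
$$c_i(s)=f_i(1)-f_i(1-s),\qquad V_i(s)=s-c_i(s).$$
Thus $V_i$ is concave, $V_i(0)=0$ and $V_i(s)\le s$. Let $\theta_i=\max_sV_i(s)$. The *first-best surplus* is $\Theta=\sum_i\theta_i$.

### 2.2 Platform revenue and over-subsidization

A *program* is a non-decreasing, right-continuous function $W:[0,1]\to[0,\infty)$. It gives the total payment for each sharing level, including any base pay. The platform may design $W$ knowing the list of utilities, but it offers the same $W$ to everyone.

Owner $i$ chooses $s_i$ to maximize $W(s)-c_i(s)$, and we denote the maximum by $u_i\ge0$. Ties are broken in the platform's favor. The revenue and the over-subsidization are
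$$R=\sum_i\big(s_i-W(s_i)\big),\qquad U=\sum_iu_i .$$
Note that $R+U=\sum_iV_i(s_i)\le\Theta$.

**Definition 2.1.** A program is **$b$-cost-efficient** in a market if $U\le b$.

In these terms, the result of [6] is that HB is $1$-cost-efficient.

### 2.3 Heterogeneous suppliers

**Definition 2.2.** A market is **$\alpha$-profitable** if $\Theta\ge\alpha n$. It is **ordered** if each $f_i$ is differentiable and strictly concave, $f_i'(1)=0$, and $c_1'(s)<\dots<c_n'(s)$ for all $s>0$. It is **$\alpha$-ordered** if it is ordered and $c_i'\le1-\alpha$ for all $i$.

Ordered markets satisfy the assumptions of [6], with the owners numbered in the opposite direction. In an $\alpha$-ordered market, the flat rate $W(s)=(1-\alpha)s$ earns $\alpha n$. Such a market is therefore $\alpha$-profitable.

Unless stated otherwise, $\alpha\in(0,1)$ is fixed, $b\ge1$, and
$$N=n/b,\qquad a=\ln(1/\alpha).$$
The constants in $O(\cdot)$ and in "sufficiently large" depend only on $\alpha$. In particular, $b$ may grow with $n$.

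## 3 Cost-Efficiency under General Subsidies

### 3.1 A hard limit on over-subsidization

Our main result determines the best possible revenue guarantee.

**Theorem 3.1.** *Let $N$ be sufficiently large.*

*(i) There is an $\alpha$-ordered market in which every $b$-cost-efficient program has*
$$R\le\frac ba\big(\ln\ln N+O(\ln\ln\ln N)\big).$$

*(ii) In every $\alpha$-profitable market, some $b$-cost-efficient program has*
$$R\ge\frac ba\big(\ln\ln N-O(\ln\ln\ln N)\big).$$

In the market of part (i), the marginal surplus of owner $i$ at level $s$ depends only on the product $is$. The units with $is\le r_0$ total at most $r_0(1+\ln(n/r_0))$. They are therefore worth only $O(b)$ when $r_0\le b/\ln N$.

This lets us fit almost the whole decline of marginal surplus, from $1$ to $\alpha$, into a range of $is$ whose endpoints differ by a factor of roughly $\ln N$. A power law on this range has exponent about $a/\ln\ln N$, which is then the over-subsidization needed per unit of revenue. A program cannot get past the range. If owner $i$ shares $s$, then all cheaper owners share at least $s$, and their rents alone would exceed the limit. The idea behind part (ii) is described in Section 4.2.

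Let $\mathrm{OPT}$ be the supremum of revenue over all programs, and let $\mathrm{OPT}_b$ be the supremum over $b$-cost-efficient programs.

**Corollary 3.2.** *Fix $b\ge1$. As $n\to\infty$,*
$$\sup\frac{\mathrm{OPT}}{\mathrm{OPT}_b}=(1+o(1))\,\frac{n}{e\,b\ln\ln n}.$$
*The supremum may be taken over all markets with $n$ owners and $\Theta>0$, or only over the ordered ones.*

A program aimed only at the owner with the largest $\theta_i$ earns at least $\mathrm{OPT}/n$ with no over-subsidization. In the worst case, the allowance that HB enjoys improves on this by a factor of only $(e+o(1))\ln\ln n$, however it is spent.

### 3.2 A limit in expectation

Suppose now that the platform draws a program at random and announces it before the owners decide. We call this a *lottery*.

**Theorem 3.3.** *Let $N$ be sufficiently large.*

*(i) There is an $\alpha$-ordered market in which every lottery with $\mathbb E[U]\le b$ has $\mathbb E[R]\le\frac ba(\ln N+O(\ln\ln N))$.*

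*(ii) In every $\alpha$-profitable market, some lottery with $\mathbb E[U]\le b$ has $\mathbb E[R]\ge\frac ba(\ln N-O(\ln\ln N))$.*

Any linear inequality between $R$ and $U$ that holds for all programs also holds for lotteries. Hence Theorem 3.1(i) cannot be proved by a Lagrange multiplier alone.

## 4 Cost-Efficiency under Simple Subsidies

### 4.1 Progressive loyalty programs

A linear loyalty program (LLP) with zero base pay is $W(s)=B(s-t)^+$. An MTLP raises the bonus rate at each of several thresholds [6]. Both are convex with $W(0)=0$, so both belong to the following class.

**Definition 4.1.** A program is **progressive** if $W(s)\le sW(1)$ for all $s$.

**Theorem 4.2.** *Let $N>\max\{1/\alpha,\,2/(a\alpha)\}$.*

*(i) For every $\varepsilon>0$, there is an $\alpha$-ordered market in which every $b$-cost-efficient progressive program has $R\le(b+1)/a+\varepsilon$.*

*(ii) In every $\alpha$-profitable market, some $b$-cost-efficient LLP has $R\ge b\big/\ln\frac1{\alpha-1/N}$.*

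So no choice of increasing bonuses and thresholds keeps the bound of HB and guarantees a revenue that grows without bound. A progressive program cannot buy a little from an expensive owner without offering at least the same average rate for the entire capacity of every cheap owner.

### 4.2 Capped linear loyalty programs

A cap removes this obstacle.

**Definition 4.3.** A **capped LLP** is a program $W(s)=B(\min\{s,x\}-t)^+$, with bonus rate $B$, threshold $t$ and cap $x$.

**Theorem 4.4.** *Let $N$ be sufficiently large. In every $\alpha$-profitable market, some $b$-cost-efficient capped LLP has*
$$R\ge\frac1{2\ln2}\cdot\frac ba\big(\ln\ln N-O(\ln\ln\ln N)\big).$$
*Moreover, the program in Theorem 3.1(ii) can be taken to be the pointwise maximum of $O(\ln\ln\ln N)$ capped LLPs.*

To see the idea, write a capped LLP as an entry fee $F$, a margin $\tau$ that the platform keeps per unit, and a cap $x$. Split the interval $[F,x]$ at its geometric midpoint. One half defines a program with at most half the over-subsidization. We keep that half and lower $\tau$ until the over-subsidization is restored.

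This can be repeated about $\log_2\ln N$ times, while $\tau$ stays between roughly $\alpha$ and $1$. In some round, a very small cut in $\tau$ must therefore raise the owners' utility by $b/2$. That is possible only if they supply a large amount.

### 4.3 Lump-sum bonuses

**Definition 4.5.** An **$m$-milestone program** is a program that is a step function with at most $m$ jumps.

**Theorem 4.6.** *Let $m$ be sufficiently large, and let $m\le\ln N$.*

*(i) There is an $\alpha$-ordered market in which every $b$-cost-efficient $m$-milestone program has $R\le\frac ba(\ln m+O(\ln\ln m))$.*

*(ii) In every $\alpha$-profitable market, some $b$-cost-efficient $m$-milestone program has $R\ge\frac ba(\ln m-O(\ln\ln m))$.*

Thus lump sums need $(\ln N)^{\Omega(1)}$ milestones to match the guarantee of one capped LLP.

## 5 Case Study

We illustrate the results with two calculations.

**Is the loss visible in a market of realistic size?** Take $n=10^6$, $b=1$ and $\alpha=1/e$, and use the market of Section 7.1 with $r_0=0.02$ and $r_1=40$. A flat rate earns more than $367{,}000\,q$. In Lemma 7.3 with $\ell=10$, we have $\Lambda<8.30$ and $\bar Y<0.38$, so $\bar R<13<\alpha r_1$. Hence every program that meets the over-subsidization bound of HB earns less than $13\,q$.

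**Why do the simulations of [6] not show this loss?** In our numbering and the original monetary units, they use $f_k(x)=k(x-x\ln x)/\gamma$ for a constant $\gamma$. Then $c_k'(s)\ge ks/\gamma$, so owner $k$ creates a surplus of at most $\gamma q^2/(2k)$. The first-best surplus is therefore only $O(\ln n)$. Our examples concern markets in which the available surplus grows in proportion to the number of owners.

## 6 Conclusion

We have determined the worst-case revenue of programs whose over-subsidization is bounded independently of the market size. With concave utilities and surplus linear in $n$, it is of order $\ln\ln n$ for general programs and of constant order for progressive ones. One cap is enough to reach the optimal order.

These are worst-case statements, and the hard markets depend on $n$ and $b$. We leave open whether the factor $1/(2\ln2)$ for a single capped LLP can be raised to $1$.

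## 7 Appendix: Proofs

### 7.1 Proof of Theorems 3.1(i) and 4.6(i)

**Step (i): Account for the rents.** In an ordered market, let $v_i=1-c_i'$. Set $g_0=0$ and, for $k\ge1$,
$$g_k(s)=\sum_{i\le k}\big(v_i(s)-v_k(s)\big)=\sum_{j<k}j\big(v_j(s)-v_{j+1}(s)\big).$$
This is non-decreasing in $k$. A *profile* is a non-increasing function $k:(0,1]\to\{0,\dots,n\}$. Define
$$\hat U(k)=\int_0^1g_{k(s)}(s)\,ds,\qquad \hat R(k)=\int_0^1k(s)\,v_{k(s)}(s)\,ds,$$
where both integrands are $0$ when $k(s)=0$. The profile of a program is $k(s)=|\{i:s_i\ge s\}|$.

**Lemma 7.1.** *In an ordered market, a program with profile $k$ has $U\ge\hat U(k)$ and $R\le\hat R(k)$.*

*Proof.* The function $D_j(s)=c_{j+1}(s)-c_j(s)=\int_0^s(v_j-v_{j+1})$ is strictly increasing. Owners $j$ and $j+1$ can imitate each other, so
$$D_j(s_{j+1})\le u_j-u_{j+1}\le D_j(s_j).$$
Hence $s_1\ge\dots\ge s_n$, and $s\le s_{j+1}$ holds exactly when $j<k(s)$. Therefore
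$$U=nu_n+\sum_{j<n}j(u_j-u_{j+1})\ge\sum_{j<n}jD_j(s_{j+1})=\hat U(k).$$
The bound on $R$ follows from
$$R+U=\int_0^1\sum_{i\le k(s)}v_i(s)\,ds=\hat R(k)+\hat U(k).\qquad\square$$

**Step (ii): Construct the market.** Given $0<r_0\le r_1\le n$, put
$$\Lambda=\frac{\ln(1+2r_1/r_0)}a,\qquad \phi(r)=(1+r/r_0)^{-1/\Lambda}\quad(0\le r\le r_1).$$
Then $\phi(r_1)>\alpha$. If $r_1<n$, extend $\phi$ linearly to $[r_1,n]$ with $\phi(n)=\alpha$. The function $\phi$ is continuous and strictly decreasing, with $\phi(0)=1$ and $\phi\ge\alpha$. Define
$$f_i(x)=\int_0^x\big(1-\phi(i(1-y))\big)\,dy,\qquad\text{so that}\qquad v_i(s)=\phi(is).$$
This market is $\alpha$-ordered.

**Lemma 7.2.** *In this market, let $k$ be a profile with $s\,k(s)\le r_1$ for all $s$. For every $\ell\ge e$,*
$$(1-1/\ell)\,\hat R(k)\le\Lambda\,\hat U(k)+(1+Y(k))\ln\ell,\qquad\text{where } Y(k)=\int_0^1\min\{k(s),r_0/s\}\,ds.$$

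*Proof.* Fix $s$ with $k=k(s)\ge1$, and let $z=r_0/s$. For $i\le k$,
$$\frac{v_i(s)}{v_k(s)}=\Big(\frac{z+k}{z+i}\Big)^{1/\Lambda}\ge1+\frac1\Lambda\ln\frac{z+k}{z+i}.$$
Thus $\Lambda g_k(s)\ge v_k(s)\,Q$, where
$$Q=\sum_{i=1}^k\ln\frac{z+k}{z+i}\ge\int_1^k\ln\frac{z+k}{z+t}\,dt=k-1-(z+1)\ln\frac{z+k}{z+1}.$$
Apply $\ln w\le w/\ell-1+\ln\ell$ to $w=(z+k)/(z+1)$. This gives
$$Q\ge(1-1/\ell)(z+k)-(z+1)\ln\ell .$$
We also have $Q\ge0\ge(1-1/\ell)k-k\ln\ell$. Together, these bounds imply
$$Q\ge(1-1/\ell)k-(1+\min\{k,z\})\ln\ell.$$
Since $0<v_k(s)\le1$, we obtain
$$(1-1/\ell)\,k\,v_k(s)\le\Lambda g_k(s)+(1+\min\{k,z\})\ln\ell.$$
Integrating over $s$ proves the lemma. $\square$

Substituting $t=Ks$ shows that, for $K>0$ and $r\ge r_0$,
$$\int_0^{r/K}\min\{K,r_0/s\}\,ds=r_0\big(1+\ln(r/r_0)\big).\tag{1}$$
Taking $K=r=n$, we see that every profile satisfies
$$Y(k)\le r_0\big(1+\ln(n/r_0)\big).\tag{2}$$
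If $s\,k(s)\le r_1$ for all $s$, then a value $K\ge1$ is taken only at points $s\le r_1/K$. If such a profile has at most $m$ nonzero values, then (1) gives
$$Y(k)\le m\,r_0\big(1+\ln(r_1/r_0)\big).\tag{3}$$

**Step (iii): Show that a cost-efficient program stays in the power-law range.**

**Lemma 7.3.** *Let $\bar Y$ be the right side of (2) for the class of all programs, and the right side of (3) for the class of $m$-milestone programs. Let $\ell\ge e$ and*
$$\bar R=\frac{\Lambda b+(1+\bar Y)\ln\ell}{1-1/\ell}.$$
*If $\bar R<\alpha r_1$, then every $b$-cost-efficient program in the class has $R\le\bar R$ in this market.*

*Proof.* Let $k$ be the profile of the program. By Lemma 7.1, $\hat U(k)\le b$. Costs are strictly increasing, so under a milestone program each $s_i$ is $0$ or a jump point. In that case $k$ has at most $m$ nonzero values.

Suppose that $x\,k(x)>r_1$ for some $x$, and let $K=k(x)$. Let $\tilde k$ equal $K$ on $(0,r_1/K]$ and $0$ elsewhere. Then $\tilde k\le k$, so $\hat U(\tilde k)\le b$. The profile $\tilde k$ has one nonzero value and satisfies $s\,\tilde k(s)\le r_1$. Lemma 7.2 therefore gives $\hat R(\tilde k)\le\bar R$. But $v_K\ge\alpha$ gives $\hat R(\tilde k)\ge\alpha r_1>\bar R$, a contradiction.

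So Lemma 7.2 applies to $k$ itself, and $R\le\hat R(k)\le\bar R$. $\square$

**Step (iv): Choose the parameters.** Let $\mu=\ln N$ for Theorem 3.1, and $\mu=m$ for Theorem 4.6. Set
$$\ell=\ln\mu,\qquad r_0=\frac b{\mu\ell},\qquad r_1=b\ell^2 .$$
For large $\mu$, we have $r_0\le r_1\le n$ and
$$\Lambda=\frac{\ln(1+2\mu\ell^3)}a=\frac{\ell+O(\ln\ell)}a.$$
In the two cases, respectively,
$$\bar Y=b\,\frac{1+\mu+\ln(\mu\ell)}{\mu\ell}\qquad\text{and}\qquad\bar Y=b\,\frac{1+\ell+3\ln\ell}{\ell}.$$
Both are at most $2b$ for large $\mu$, so $1+\bar Y\le3b$. Hence $\bar R=\frac ba(\ell+O(\ln\ell))$. This is less than $\alpha r_1=\alpha b\ell^2$ for large $\mu$, and Lemma 7.3 proves both claims. $\square$

### 7.2 Proof of Theorems 3.1(ii), 4.4 and 4.6(ii)

We first prove a non-asymptotic statement.

**Lemma 7.4.** *Let $\alpha\in(0,1]$, $M>3/\alpha$ and $\alpha'=\alpha-3/M$. Let $h,d\ge1$ be integers, put $J=d\,2^h$, and suppose that $M^J/N\le\alpha'$. Set*
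$$\lambda=\frac{h\ln2}{\ln(1/\alpha')}.$$
*Every $\alpha$-profitable market has $b$-cost-efficient programs of the following kinds:*

*(a) a capped LLP with $R\ge\lambda b/(2\ln2)$;*

*(b) a maximum of at most $d$ capped LLPs with $R\ge(1-2^{-d})\lambda b$;*

*(c) a $(J+1)$-milestone program with $R\ge(1-2^{-d})\lambda b$.*

*Proof.* Define grid points $y_j=M^j/N$ for $0\le j\le J$. Let $X=[0,1]$ for (a) and (b), and let $X=\{0,y_0,\dots,y_J\}$ for (c). For $\tau\in[\alpha',1]$ and grid points $F<x$, define
$$W_{\tau,F,x}(s)=\max_{z\in X,\ z\le\min\{s,x\}}\big((1-\tau)z-F\big)^+,\qquad S_i(\tau,x)=\max_{z\in X,\ z\le x}\big(V_i(z)-\tau z\big).$$
For the first choice of $X$, this program is a capped LLP. For the second, it is a step function with jumps on the grid. Since $c_i$ is non-decreasing, owner $i$ obtains utility $(S_i(\tau,x)-F)^+$ from it.

We build the final program in rounds. A round starts with an index $l\le J-2^h$, a program $W_0\le y_l$, and best responses $s_i^0\le y_l$ to $W_0$. Let $o_i\in[0,y_l]$ be the utility of owner $i$ under $W_0$. A *window* is a pair $I=(F,x)$ of grid points with $y_l\le F<x\le y_{l+2^h}$.

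**Step (i): Compute the effect of one more offer.** Let $W=\max\{W_0,W_{\tau,F,x}\}$. Owner $i$ now has utility $\max\{o_i,\,S_i(\tau,x)-F\}$. So over-subsidization increases by exactly
$$E_I(\tau)=\sum_i\big(S_i(\tau,x)-F-o_i\big)^+.$$
This function of $\tau$ is convex, non-increasing and Lipschitz.

Call $i$ a *mover* if $S_i(\tau,x)-F>o_i$. For any other owner, $s_i^0$ is still a best response, and its payment is unchanged. For a mover, a maximizer $z_i$ in the definition of $S_i(\tau,x)$ is a best response, with payment $(1-\tau)z_i-F$. The platform earns $\tau z_i+F$ from this owner, and previously earned at most $s_i^0\le F$. With these responses, revenue increases by at least $\tau\sum_{\text{movers}}z_i$.

For every $\tau'$,
$$E_I(\tau')\ge\sum_{\text{movers}}\big(V_i(z_i)-\tau'z_i-F-o_i\big),$$
with equality at $\tau'=\tau$. So at interior points of differentiability, $E_I'(\tau)=-\sum_{\text{movers}}z_i$. Hence, for almost every $\tau$,
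$$\text{the increase in revenue is at least }-\tau E_I'(\tau).\tag{4}$$

**Step (ii): Bound $E_I$ at the endpoints.** We claim that every window satisfies
$$E_I(1)=0,\qquad E_I(\alpha')\ge b.\tag{5}$$
The equality follows from $V_i(z)\le z$.

For the inequality, we first show that $S_i(\alpha',x)\ge x(\theta_i-\alpha')$. This is clear if $\theta_i\le\alpha'$. Otherwise, a maximizer $s^*$ of $V_i$ satisfies $s^*\ge\theta_i>\alpha'\ge x$. Concavity gives $V_i(x)\ge(x/s^*)\theta_i\ge x\theta_i$, and we take $z=x$.

Now $o_i\le F$ and $x\ge MF$ give
$$E_I(\alpha')\ge n\big(x(\alpha-\alpha')-2F\big)\ge nF\ge n/N=b.$$

**Step (iii): Split a window.** For a grid point $y$ with $F<y<x$, we claim that
$$E_{(F,y)}(\tau)+E_{(y,x)}(\tau)\le E_{(F,x)}(\tau).\tag{6}$$
Let $A=S_i(\tau,x)-o_i$ and $A'=S_i(\tau,y)-o_i$. Then $A'\le\min\{A,y\}$, so
$$(A'-F)^++(A-y)^+\le(\min\{A,y\}-F)^++(A-y)^+=(A-F)^+.$$
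Summing over $i$ gives (6).

**Step (iv): Bisect.** Fix $b'\in(0,b]$, and let $I_0=(y_l,y_{l+2^h})$. By (5), there is $\tau_0\in[\alpha',1]$ with $E_{I_0}(\tau_0)=b'$.

Suppose that $j<h$, that $I_j$ spans $2^{h-j}$ grid steps, and that $E_{I_j}(\tau_j)=b'$. Split $I_j$ at its middle grid point. By (6), one half $I_{j+1}$ has $E_{I_{j+1}}(\tau_j)\le b'/2$. By (5) and continuity, there are $\alpha'\le\tau_{j+1}<\sigma_j\le\tau_j$ with
$$E_{I_{j+1}}(\sigma_j)=b'/2,\qquad E_{I_{j+1}}(\tau_{j+1})=b'.$$

The $h$ intervals $[\tau_{j+1},\sigma_j]$ lie in $[\alpha',1]$ and have disjoint interiors. So one of them satisfies
$$\int_{\tau_{j+1}}^{\sigma_j}\frac{d\tau}\tau\le\frac{\ln(1/\alpha')}h=\frac{\ln2}\lambda.$$
On this interval, $E=E_{I_{j+1}}$ takes values in $[b'/2,b']$, and
$$\int_{\tau_{j+1}}^{\sigma_j}\big(-\tau E'(\tau)\big)\frac{d\tau}\tau=\frac{b'}2,\qquad \int_{\tau_{j+1}}^{\sigma_j}\frac{-\tau E'(\tau)}{E(\tau)}\,\frac{d\tau}\tau=\ln2.$$
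Therefore each of the following inequalities holds on some subset of the interval of positive measure:
$$-\tau E'(\tau)\ge\frac{\lambda b'}{2\ln2},\tag{7}$$
$$-\tau E'(\tau)\ge\lambda E(\tau).\tag{8}$$

**Step (v): Assemble the program.** Start with $l=0$, $W_0=0$, $s_i^0=0$ and $b'=b$. One round, with $\tau$ satisfying (4) and (7), proves (a).

For (b) and (c), run rounds with $l=0,\,2^h,\,\dots,\,(d-1)2^h$. In each round, let $b'$ be the unused part of the allowance $b$, and stop if $b'=0$. Otherwise choose $\tau$ satisfying (4) and (8). The new program and the responses of Step (i) are at most $y_{l+2^h}$, so the next round can start.

Each round uses between half and all of the remaining allowance, and it adds at least $\lambda$ times that amount to the revenue. At the end, $(1-2^{-d})b\le U\le b$ and $R\ge\lambda U$. Breaking ties in the platform's favor can only increase $R$. $\square$

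To deduce the theorems, let $\mu=\ln N$ for Theorems 3.1 and 4.4, and let $\mu=m\le\ln N$ for Theorem 4.6. Put
$$\ell=\ln\mu,\qquad M=\ell,\qquad d=\lceil\log_2\ell\rceil,\qquad h=\lfloor\log_2(\mu/\ell)\rfloor.$$
Then $J\le d\mu/\ell$. For large $\mu$, this gives $J+1\le\mu$ and $J\ln M\le\mu/2$. Hence $M^J/N\le N^{-1/2}\le\alpha'$, and Lemma 7.4 applies.

We have $h\ln2=\ell-O(\ln\ell)$, $\ln(1/\alpha')=a+O(1/\ell)$ and $2^{-d}\le1/\ell$. So both $\lambda$ and $(1-2^{-d})\lambda$ are at least $(\ell-O(\ln\ell))/a$. Parts (a) and (b) give Theorems 4.4 and 3.1(ii), and part (c) gives Theorem 4.6(ii). $\square$

### 7.3 Proof of Theorem 4.2

Both parts use the following identity, valid for $\kappa>0$ and $0<t\le1$:
$$\int_0^\infty\big(\min\{1,\kappa/y\}-t\big)^+dy=\kappa\ln(1/t).\tag{9}$$

(i) Let $\kappa=(b+1)/a$ and $w_k=\max\{\alpha,\min\{1,\kappa/k\}\}$. The assumption on $N$ gives $n\ge\kappa/\alpha$. By (9),
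$$\sum_{k\le n}(w_k-\alpha)\ge\int_1^\infty\big(\min\{1,\kappa/y\}-\alpha\big)^+dy\ge\kappa a-(1-\alpha)=b+\alpha.\tag{10}$$

Take $\eta\in(0,1)$ with $2\eta<\alpha/n$ and $3n\eta\le\varepsilon$. Choose $1>\tilde w_1>\dots>\tilde w_n>\alpha$ with $|\tilde w_k-w_k|\le\eta^2/2$, and set
$$c_k'(s)=(1-\tilde w_k)\,s^{\eta^2/2}.$$
This market is $\alpha$-ordered. Since $\int_0^1(1-s^{\eta^2/2})\,ds\le\eta^2/2$, we have $|V_k(s)-w_ks|\le\eta^2$ for all $s$.

Let $W$ be progressive with $U\le b$, and put $T=1-W(1)$. Every owner can share the whole unit, so
$$u_k\ge V_k(1)-T\ge w_k-T-\eta^2.\tag{11}$$
Summing (11) and using (10) gives $T\ge\alpha+\alpha/n-\eta^2>\alpha+\eta$. We now bound the contribution $s_k-W(s_k)=V_k(s_k)-u_k$ of each owner.

If $w_k<T-\eta$, then progressivity gives
$$0\le u_k\le V_k(s_k)-Ts_k\le\eta^2-\eta s_k.$$
So this owner contributes at most $s_k\le\eta$.

If $w_k\ge T-\eta$, then $w_k>\alpha$, which forces $k\le\kappa/(T-\eta)$. By (11), this owner contributes at most $T+2\eta^2\le(T-\eta)+3\eta$.

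In total, $R\le\kappa+3n\eta\le\kappa+\varepsilon$.

(ii) Consider first any market with $\Theta>0$, numbered so that $\theta_1\ge\dots\ge\theta_n$. Under the LLP $W(s)=(s-t)^+$, owner $i$ has utility $(\theta_i-t)^+$. The platform earns $t$ from each owner with $\theta_i\ge t$, and a non-negative amount from the others.

Let $t_0$ be the least $t\ge0$ with $\sum_i(\theta_i-t)^+\le b$, and let
$$\pi=\max\{k\theta_k:\theta_k\ge t_0\}.$$
Some $b$-cost-efficient LLP earns at least $\pi$. Moreover,
$$\min\{b,\Theta\}=\sum_k(\theta_k-t_0)^+\le\sum_{k\le n}\big(\min\{1,\pi/k\}-t_0\big)^+.\tag{12}$$

In an $\alpha$-profitable market with $N>1/\alpha$, we have $\Theta>b$. Also $b\ge\Theta-nt_0$, so $t_0\ge\alpha-1/N>0$. Now (9) and (12) give
$$b\le\pi\ln\frac1{t_0}\le\pi\ln\frac1{\alpha-1/N}.\qquad\square$$

### 7.4 Proof of Corollary 3.2

For the lower bound, apply Theorem 3.1(i) with $\alpha=1/e$. The market is ordered, $\mathrm{OPT}\ge n/e$, and $\mathrm{OPT}_b\le(1+o(1))\,b\ln\ln n$.

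For the upper bound, take any market with $\Theta>0$ and put $\alpha=\Theta/n$, so that $\mathrm{OPT}\le\alpha n$. The estimates below are uniform in $\alpha$.

If $\alpha\le(\ln n)^{-2}$, then (12) gives $\mathrm{OPT}_b\ge\min\{b,\Theta\}/(1+\ln n)$. The ratio is then at most
$$(1+\ln n)\max\{1,\Theta/b\}=O(n/\ln n),$$
which is of lower order.

Otherwise, let $\mu=\ln N$ and $\ell=\ln\mu$. Apply Lemma 7.4 with
$$M=(\ln n)^3,\qquad d=\lceil\log_2\ell\rceil,\qquad h=\lfloor\log_2(\mu/\ell^2)\rfloor.$$
Here $\alpha'\ge(1-3/\ln n)\,\alpha$ and $J\ln M=O(d\mu/\ell)=o(\mu)$. So $M^J/N\le N^{-1/2}\le\alpha'$ for large $n$, as the lemma requires. Part (b) gives
$$\mathrm{OPT}_b\ge(1-o(1))\,\frac{b\ln\ln n}{\ln(1/\alpha')}.$$
Since $\alpha'\ln(1/\alpha')\le1/e$, we conclude that
$$\frac{\mathrm{OPT}}{\mathrm{OPT}_b}\le(1+o(1))\frac{n\,\alpha'\ln(1/\alpha')}{b\ln\ln n}\le(1+o(1))\frac n{e\,b\ln\ln n}.\qquad\square$$

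### 7.5 Proof of Theorem 3.3

Let $\ell=\ln N$.

(i) Use the market of Section 7.1 with $r_0=b/\ell$ and $r_1=n$. Every profile satisfies $s\,k(s)\le r_1$, and (2) gives $Y(k)\le b(1+\ell+\ln\ell)/\ell\le2b$. By Lemmas 7.1 and 7.2, every program satisfies
$$(1-1/\ell)R\le\frac{\ln(1+2N\ell)}a\,U+3b\ln\ell .$$
Taking expectations proves the claim.

(ii) Let $U(\tau)$ and $R(\tau)$ be the over-subsidization and revenue of the flat rate $W(s)=(1-\tau)s$. Then
$$U(\tau)=\sum_i\max_s\big(V_i(s)-\tau s\big)$$
is convex, non-increasing and Lipschitz. As in the derivation of (4), $R(\tau)=-\tau U'(\tau)$ almost everywhere.

Put $\alpha'=\alpha-1/\ell$. We have $U(1)=0$ and $U(\alpha')\ge\Theta-n\alpha'\ge n/\ell>b$. Choose $\tau_1\in(\alpha',1)$ with $U(\tau_1)=b$. Then
$$\int_{\alpha'}^{\tau_1}\frac{R(\tau)}{U(\tau)}\,\frac{d\tau}\tau=\ln\frac{U(\alpha')}b\ge\ell-\ln\ell.$$
So some $\tau$ has $U(\tau)\ge b$ and
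$$\frac{R(\tau)}{U(\tau)}\ge\frac{\ell-\ln\ell}{\ln(1/\alpha')}.$$
Offer this flat rate with probability $b/U(\tau)$, and offer $W=0$ otherwise. Then $\mathbb E[U]=b$. Since $\ln(1/\alpha')=a+O(1/\ell)$, we get $\mathbb E[R]\ge\frac ba(\ell-O(\ln\ell))$. $\square$
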